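# Reconstruction from Barely Enough Random Projections: Lattice Hardness and Precision Thresholds

Claude

*Autonomous unpublished manuscript*

## Table of Contents

1. Abstract
2. Introduction to the Complexity of Reconstruction
3. Solving the Reconstruction Problem with Lattices
4. Hardness of the Reconstruction Problem
5. Perspectives and Conclusion

## 1 Abstract

This work builds on Tanguy's thesis [21], which shows that a discrete measure on $\mathbb R^d$ is almost surely determined by its projections on $p$ random lines as soon as $p>d$. The solvers tested there need far more projections. We ask what it costs to compute the measure when $p=d+k$ is close to the threshold and the projected atoms are known to $B$ bits.

In Section 2, we state the answer for Gaussian directions, Gaussian clouds with a bounded number $L\ge2$ of points, and $1\le k\le cd/\log d$. The data determine the cloud once $kB$ is of order $d$, and polynomial time suffices once $kB$ is of order $d^2$. The second exponent is optimal if the Learning With Errors problem (LWE) in dimension $n$ is hard for all moduli up to $2^{n^\theta}$, for every $\theta<1$. Under that assumption, no polynomial-time algorithm finds even one point, to a small constant accuracy, when $kB\le d^{2-\varepsilon}$.

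In Section 3, we prove the upper bounds, which hold for arbitrary discrete measures. They refine a lattice method of Andoni, Hsu, Shi and Sun [1].

In Section 4, we prove our main result, a reduction from LWE to reconstruction. We deduce conditional lower bounds, in the same range of $k$, for minimising the Monte-Carlo Sliced Wasserstein energy and for real Gaussian phase retrieval.

## 2 Introduction to the Complexity of Reconstruction

### 2.1 Notations

- $\gamma_0=\sum_{l=1}^L b_l\delta_{z_l}$ is the measure to reconstruct, and $Z=\{z_1,\dots,z_L\}\subset\mathbb R^d$.
- The directions $u_1,\dots,u_p$ are i.i.d. of law $\mathbb P$. They are the rows of $U\in\mathbb R^{p\times d}$.
- $k:=p-d$ is the number of excess projections, and $N:=pL$.
- $u\#\gamma$ is the image of $\gamma$ by $x\mapsto u\cdot x$.
- $\|\cdot\|$ is the Euclidean norm of a vector, or the operator norm of a linear map. For a vector $y$, both $|y|$ and $\lfloor y\rfloor$ are taken entrywise.
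- $c$ and $C$ are positive universal constants, which may change between occurrences. Numbered constants are fixed, and $c_0:=10^{-5}$.

### 2.2 Reminders on the Reconstruction Problem

The Reconstruction Problem of [21] is the generalised barycentre problem [6] whose inputs are the projections of one measure. For lines, it consists in minimising

$$\mathcal E(\gamma):=\frac1p\sum_{i=1}^p \mathrm W_2^2(u_i\#\gamma_0,\,u_i\#\gamma).\tag{RP}$$

This is also the Monte-Carlo Sliced Wasserstein energy studied in [23], up to the normalisation of the directions.

**Theorem 2.2.1 — Uniqueness threshold [21, 22]**

If $\mathbb P$ has a density and $p>d$, then almost surely $\gamma_0$ is the only minimiser of $\mathcal E$. This fails when $2\le p\le d$ and $L\ge2$.

To discuss running times, we must fix the precision of the data.

**Problem 2.2.2 — Reconstruction from $B$ bits**

A *$B$-bit instance* gives rational vectors $\tilde u_i$ with $\|\tilde u_i-u_i\|\le2^{-B}$. For each $i$, it also gives the $L$ pairs $(u_i\cdot z_l,b_l)$ in an arbitrary order, each location being replaced by a rational within $2^{-B}$ of it.

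In a *Gaussian instance*:

- the $z_l\sim\mathcal N(0,I/d)$ and $u_i\sim\mathcal N(0,I)$ are all independent, and $b_l=1/L$;
- the locations are rounded down to multiples of $2^{-B}$, then sorted;
- the coordinates of the directions are rounded down to $B'\ge B+\log_2d$ bits, where $B'$ is any fixed polynomial in $d$ and $B$.

An algorithm *locates a point* if it outputs $\hat z$ with $\mathrm{dist}(\hat z,Z)\le c_0$.

The points of a Gaussian cloud have norm close to $1$, so locating a point is a weak requirement. If $\mathrm W_1(\hat\gamma,\gamma_0)\le c_0/2$, a draw from $\hat\gamma$ locates a point with probability at least $1/2$.

### 2.3 Reminders on Lattice Problems

A *$\Gamma$-oracle* takes a lattice and returns a non-zero vector at most $\Gamma$ times longer than the shortest one.

**Theorem 2.3.1 — Lattice reduction [7, 12, 15, 19]**

For $2\le h\le N$, there is a $\Gamma$-oracle for lattices of rank at most $N$ with $\Gamma=h^{CN/h}$. Its running time is $2^{Ch}$ times a polynomial in the input size.

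**Problem 2.3.2 — Learning With Errors [2, 18]**

Let $q$ be a power of two, and let $\chi$ be the law on $\mathbb Z$ proportional to $e^{-\pi x^2/n^2}$. Let $G\in\mathbb Z_q^{r\times n}$ be uniform, where the number $r$ of samples is polynomial in $n$. Let $x\sim\chi^{\otimes n}$ and $e\sim\chi^{\otimes r}$. The problem $\mathrm{LWE}(n,q)$ is to distinguish $(G,\,Gx+e \bmod q)$ from a uniform pair. The *advantage* of a test is the difference between its two acceptance probabilities.

Drawing the secret $x$ from $\chi$ is the usual normal form [2]. For $q\ge n^2$, a test with inverse-polynomial advantage gives a quantum algorithm that approximates the length of the shortest vector of *every* $n$-dimensional lattice within a factor $q\cdot\mathrm{poly}(n)$ [17, 18]. All known algorithms for LWE take time $2^{\Omega(n/\log q)}$. These two facts support the assumptions made below, but the proofs do not use them.

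### 2.4 The Precision Thresholds

**Theorem 2.4.1 — Cost of reconstruction near the threshold**

There are universal constants $c,C>0$ such that the following holds for Gaussian instances with $d$ large, $2\le L\le d$ and $1\le k\le cd/\log d$.

1. If $kB\le cd$, no estimator locates a point with probability above $e^{-cd}$, whatever its running time.

2. If $kB\ge Cd\log L$, then with probability at least $1-3/d$ one can compute $\hat\gamma$ with $\mathrm W_\infty(\hat\gamma,\gamma_0)\le2^{-B/2}$, in time
$$\exp\Big(C\,\frac{d^2L^2\log d}{kB}\Big)\,\mathrm{poly}(d,B).$$
The time is $\mathrm{poly}(d,B)$ if $kB\ge Cd^2L^2$.

3. Let $n=\lfloor cd/\log d\rfloor$ and $\log_2q=\lceil CkB\log d/d\rceil$. If an algorithm of running time $t$ locates a point with probability at least $1/d$, then $\mathrm{LWE}(n,q)$ can be solved with advantage $n^{-4}$ in time $t+\mathrm{poly}(d,B)$.

All three points are unconditional. Point 3 becomes a lower bound under a hardness assumption. We say that LWE is *hard* for a range of moduli if no non-uniform polynomial-time test reaches advantage $n^{-4}$ in that range for infinitely many $n$.

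**Corollary 2.4.2 — Conditional lower bounds**

In the setting of Theorem 2.4.1, consider algorithms that locate a point with probability at least $1/d$.

- (a) If LWE is hard for $q\le2^{n^\theta}$, for every $\theta<1$, then none runs in polynomial time when $kB\le d^{2-\varepsilon}$, for any fixed $\varepsilon>0$.
- (b) If LWE is hard for all polynomial moduli, then none runs in polynomial time when $kB\le Kd$, for any fixed $K$.
- (c) If advantage $n^{-4}$ requires time $2^{\Omega(n/\log q)}$ for $q\ge n$, and if $kB\ge d$, then the running time satisfies
$$t+\mathrm{poly}(d,B)\ge\exp\Big(\Omega\Big(\frac{d^2}{kB\log^2d}\Big)\Big).$$

For bounded $L$, this gives the following picture.

| Excess bits $kB$ | Reconstruction |
|---|---|
| at most $cd$ | impossible |
| from $Cd$ to $d^{2-\varepsilon}$ | possible, but not in polynomial time under (a) |
| at least $Cd^2$ | polynomial time |

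With exactly $d+1$ projections, about $d$ bits per atom identify the cloud, whereas an efficient algorithm needs $d^{2-o(1)}$ under (a). Under (c), the logarithm of the optimal running time is $d^2/(kB)$, up to powers of $\log d$, throughout the middle range.

### 2.5 Earlier Work

**Algorithms.** Andoni, Hsu, Shi and Sun [1] studied this problem under the name *correspondence retrieval*. They recover the points from $d+1$ noiseless Gaussian projections by lattice reduction, following Lagarias and Odlyzko [11]. Polynomial-time recovery at the threshold is therefore their idea. Related algorithms exist for shuffled regression [10] and phase retrieval [20], and all of them need exponentially accurate data. Section 3 tracks the dependence on $k$ and $\Gamma$, for arbitrary clouds and adversarial errors, in order to show that our lower bound is tight.

With a large polynomial number of projections, the problem is easier. Drawing one atom from each projection gives a mixture of linear regressions, whose noiseless version is solved in polynomial time in [5].

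**Hardness.** Reconstruction from prescribed lattice directions is NP-hard in the worst case [8], which says nothing about random directions. For two points, the problem is real phase retrieval. Message passing is then predicted to need about $1.13\,d$ measurements [3], and the range between $d$ and $1.13\,d$ is a conjectured hard phase for noise-tolerant algorithms. We know of no earlier reduction from a standard assumption to any part of that range. Lattice-based hardness is known for other Gaussian problems, including certain Gaussian mixtures [4], periodic neurons [20] and unplanted number partitioning [24].

Our reduction uses two ideas from cryptography. The first is the *lossy* argument, in which a random matrix is replaced by an indistinguishable one that destroys information [9, 14]. The second is to read the base-$q$ digits of subset-sum weights as an LWE matrix [13]. The new steps are the entropy bound of §4.1 and a way to place the lossy matrix inside Gaussian directions, using a lattice defined by the first $d$ projections.

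## 3 Solving the Reconstruction Problem with Lattices

In this section $k\ge1$ is arbitrary, and $\gamma_0$ is any fixed measure with $L$ atoms in the ball of radius $2$. For $A\ge2$ and $0<\beta<1/2$, we assume

$$\mathcal H(A,\beta):\quad\begin{cases}u_1\cdot\theta\text{ has a density bounded by }A\text{ for every unit vector }\theta,\\ \|U\|\le A\sqrt p\text{ with probability at least }1-\beta.\end{cases}$$

Gaussian directions satisfy this with $A=3$ when $\beta\ge e^{-p/2}$. Uniform directions on the sphere satisfy it with $A=\sqrt d+1$ when $d\ge3$. Maps of higher rank with independent rows are covered by treating each row as one direction.

### 3.1 A Random Geometry Lemma

The following lemma is a quantitative form of Theorem 2.2.1.

**Lemma 3.1.1 — Approximate intersections of random hyperplanes**

Assume $\mathcal H(A,\beta)$. Fix $\eta>0$ and a set $\mathcal V\subset\mathbb R^d$ of $M$ points. With probability at least $1-2\beta$, for all $x\in\mathbb R^d$ and all $v_1,\dots,v_p\in\mathcal V$,

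$$\sum_{i=1}^p\big(u_i\cdot(x-v_i)\big)^2\le p\eta^2\quad\Longrightarrow\quad\max_i\|x-v_i\|\le\Lambda\eta,\tag{1}$$

where $\log\Lambda\le C\big(\frac pk\log(AM)+\log\frac p\beta\big)$.

**Proof**

We work on the event $\|U\|\le A\sqrt p$. Define $K\ge1$ by $K^k=4M^{p+1}(50A^2)^p/\beta$.

— *Step 1: $x$ is close to $\mathcal V$*

For $j\ge0$, let $\rho_j=2^jK\eta$, and let $\mathcal N_j$ be a maximal $\eta$-separated subset of the shell $\{x:\rho_j<\mathrm{dist}(x,\mathcal V)\le2\rho_j\}$. Comparing volumes gives $\#\mathcal N_j\le M(5\rho_j/\eta)^d$.

Suppose that a point $x$ of this shell satisfies the hypothesis of (1). Then some $x'\in\mathcal N_j$ satisfies

$$\sum_i\big(u_i\cdot(x'-v_i)\big)^2\le p(2A\eta)^2.$$

For fixed $x'$ and $(v_i)$, the variables $u_i\cdot(x'-v_i)$ are independent, with densities at most $A/\rho_j$. A ball of radius $r\sqrt p$ in $\mathbb R^p$ has volume at most $(5r)^p$. The displayed event thus has probability at most $(10A^2\eta/\rho_j)^p$. The union over $j$, $x'$ and $(v_i)$ has probability at most

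$$\sum_{j\ge0}M^{p+1}(50A^2)^p(2^jK)^{-k}\le\beta/2.$$

Outside this union, the hypothesis of (1) gives some $v\in\mathcal V$ with $\|x-v\|\le K\eta$.

— *Step 2: every $v_i$ is close to $v$*

Let $\kappa=\beta/(4ApM^2)$. Except with probability $\beta/2$, we have $|u_i\cdot(v'-v'')|\ge\kappa\|v'-v''\|$ for all $i$ and all $v',v''\in\mathcal V$. Then

$$\kappa\|v-v_i\|\le|u_i\cdot(v-x)|+|u_i\cdot(x-v_i)|\le2A\sqrt p\,K\eta.$$

Hence (1) holds with $\Lambda=K(1+2A\sqrt p/\kappa)$, which satisfies the stated bound. ∎

### 3.2 The Lattice Solver

Let $\delta=2^{-B}$, and write $x_{i,1},\dots,x_{i,L}$ for the locations in the $i$-th list. We view $w\in\mathbb R^{p\times L}$ as a vector of $\mathbb R^N$ and set $X(w)_i=\sum_aw_{i,a}x_{i,a}$. Define

$$\|w\|_*^2:=\|w\|^2+\min_{x\in\mathbb R^d}\Big(\|x\|^2+\delta^{-2}\|X(w)-\tilde Ux\|^2\Big).$$

The minimiser $\hat x(w)$ is a rational linear function of $w$. Thus $\|\cdot\|_*$ is a Euclidean norm that can be computed exactly from the data.

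A *transversal* is a $0/1$ matrix with one $1$ in each row. Each point $z_l$ defines a *true* transversal, which selects its projection in every list. Taking $x=z_l$ shows that its squared norm is at most $p+4+9p$. True transversals therefore have norm at most $\tau:=4\sqrt p$.

**Algorithm 1: (RP) resolution with a lattice oracle**

**Data:** A $B$-bit instance and a $\Gamma$-oracle.
**Result:** A measure $\hat\gamma$ with $L$ atoms.

1. **Initialisation:** $W=\{0\}$.
2. **While** $W\ne\mathbb R^N$: project $\mathbb Z^N$ onto the $\|\cdot\|_*$-orthogonal complement of $W$, and call the oracle on this lattice. If the returned vector has norm above $\Gamma\tau$, leave the loop. Otherwise lift it to $\mathbb Z^N$, size-reduce the lift against the earlier ones, and add it to the generators of $W$.
3. **For** $a=1,\dots,L$: let $w^a$ minimise $\|w\|_*$ among the $w\in W$ whose first row is the $a$-th basis vector.
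4. **Return** the measure with atoms $\hat x(w^a)$ and the weights of the first list.

Size reduction keeps the lifts of norm at most $\sqrt N\,\Gamma\tau$. The algorithm therefore makes at most $N$ oracle calls, and the rest is polynomial-time linear algebra.

The *exhaustive search* skips line 2. In line 3 it minimises over transversals instead of $W$, which costs $L^p$ evaluations of $\|\cdot\|_*$.

**Theorem 3.2.1 — Loss of precision**

Assume $\mathcal H(A,\beta)$ and fix $B$. Each of the following bounds holds with probability at least $1-2\beta$, simultaneously for all $B$-bit instances of $\gamma_0$.

- For the exhaustive search,
$$\log_2\mathrm W_\infty(\hat\gamma,\gamma_0)\le-B+C\Big(\frac pk\log(AL)+\log\frac p\beta\Big).\tag{2}$$
- For Algorithm 1,
$$\log_2\mathrm W_\infty(\hat\gamma,\gamma_0)\le-B+C\Big(\frac Nk\log(A\Gamma N)+\log\frac1\beta\Big).\tag{3}$$

**Proof**

Let $z_{i,a}\in Z$ be the point behind the location $x_{i,a}$. Set

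$$v_i(w)=\sum_aw_{i,a}z_{i,a},\qquad\Phi(w)=\max_i\|\hat x(w)-v_i(w)\|.$$

The function $\Phi$ is a seminorm. Since $v_1(w^a)=z_{1,a}$, it suffices to bound every $\Phi(w^a)$.

— *Step 1: the residuals are small*

Split $u_i\cdot(\hat x(w)-v_i(w))$ into the three terms

$$(u_i-\tilde u_i)\cdot\hat x(w),\qquad\tilde u_i\cdot\hat x(w)-X(w)_i,\qquad X(w)_i-u_i\cdot v_i(w).$$

Each is at most $\sqrt L\,\delta\|w\|_*$ in absolute value, so

$$|u_i\cdot(\hat x(w)-v_i(w))|\le3\sqrt L\,\delta\|w\|_*.\tag{4}$$

For the exhaustive search, $\|w^a\|_*\le\tau$ and $v_i(w^a)\in Z$. Lemma 3.1.1 with $\mathcal V=Z$ and $\eta=3\sqrt L\,\delta\tau$ gives (2).

— *Step 2: the subspace $W$*

When the loop ends, the projected lattice has no non-zero vector of norm at most $\tau$. Hence $W$ contains all true transversals, and $\|w^a\|_*\le\tau$.

The Gram–Schmidt vectors of the generators of $W$ have norms at most $\Gamma\tau$. Rounding along these vectors shows that every $w\in W$ is within $\rho:=\frac12\sqrt N\,\Gamma\tau$ of $W\cap\mathbb Z^N$.

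— *Step 3: from integer vectors to real vectors*

Apply Lemma 3.1.1 with $\eta=9\sqrt L\,\delta\rho$ and

$$\mathcal V=\Big\{\sum_ln_lz_l:\ n_l\in\mathbb Z,\ |n_l|\le3\rho\Big\}.$$

This set does not depend on the directions or on the order of the lists, and $M\le(7\rho)^L$. By (4), $\Phi\le\Lambda\eta$ on all integer vectors of norm at most $3\rho$.

Let $\Phi_0$ be the maximum of $\Phi$ on $\{w\in W:\|w\|_*\le2\rho\}$. Any such $w$ is the sum of an integer vector of norm at most $3\rho$ and a vector of $W$ of norm at most $\rho$. Hence $\Phi_0\le\Lambda\eta+\Phi_0/2$. Since $\tau\le2\rho$, we obtain $\Phi(w^a)\le2\Lambda\eta$. As $\rho\le2N\Gamma$, this is (3). ∎

## 4 Hardness of the Reconstruction Problem

We hide the difficulty in two points of the cloud. In a Gaussian instance, let

$$m=\frac{z_1+z_2}2,\qquad s=\frac{z_1-z_2}{\sqrt2},\qquad\text{so that}\qquad z_1,z_2=m\pm\frac s{\sqrt2}.$$

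The vector $s\sim\mathcal N(0,I/d)$ is independent of $(m,z_3,\dots,z_L)$. Given the latter, the $i$-th list depends on $s$ only through $|u_i\cdot s|$.

Let $U_0$ consist of the first $d$ rows of $U$, and set $y=U_0s$ and $\sigma=\mathrm{sign}(y)\in\{\pm1\}^d$.

The points are exchangeable and the lists are sorted. So if an algorithm locates a point with probability $\varepsilon$, its output is within $c_0$ of $z_1$ with probability at least $\varepsilon/L$.

### 4.1 The Critical Case $p=d$

The first $d$ projections leave $2^d$ candidates for $s$. These are far from equally likely, since most have a very large norm. We must show that exponentially many remain plausible. This comes down to the inequality $\log2>1/2$.

**Lemma 4.1.1 — Residual ambiguity after $d$ projections**

Let $\omega$ be a random variable independent of $(U_0,s)$. Let $\mathcal S\subset\mathbb R^d$ be a set of at most $e^{d/10}$ points that is a measurable function of $(U_0,|y|,\omega)$. For $d$ large,

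$$\Pr\big(\mathrm{dist}(s,\mathcal S)\le10^{-4}\big)\le e^{-c_1d},$$

where $c_1>0$ is universal.

**Proof**

— *Step 1: a typical event*

Let $\mathcal G$ be the event on which

$$\|s\|^2\ge0.99,\qquad\|y\|^2\le1.01\,d,\qquad\|U_0\|\le3\sqrt d,$$

$$\#\{i:|y_i|\le1/200\}\le d/200,\qquad|\det U_0|\ge(d/e)^{d/2}e^{-d/100}.$$

The first three conditions fail with probability at most $e^{-cd}$, by Gaussian concentration. Given $s$ with $\|s\|^2\ge0.99$, the $y_i$ are independent and $\Pr(|y_i|\le1/200)\le0.81/200$. Hoeffding's inequality then handles the fourth condition.

For the last one, $|\det U_0|$ is a product of independent chi variables $R_j$ with $j=1,\dots,d$ degrees of freedom, and $\mathbb E R_j^{-1/2}=j^{-1/4}(1+O(1/j))$. Thus

$$\mathbb E|\det U_0|^{-1/2}\le d^C(d!)^{-1/4}\le d^C(d/e)^{-d/4}.$$

By Markov's inequality, the last condition fails with probability at most $d^Ce^{-d/200}$.

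— *Step 2: from points to signs*

Suppose that $\mathcal G$ holds and that $\|\hat s-s\|\le10^{-4}$. Then $\|U_0\hat s-y\|^2\le9\cdot10^{-8}d$, so at most $d/200$ coordinates of $U_0\hat s-y$ exceed $1/200$ in absolute value. Therefore $\mathrm{sign}(U_0\hat s)$ and $\sigma$ differ in at most $d/100$ places.

A Hamming ball of this radius has at most $e^{0.06d}$ elements. Consequently, on $\mathcal G\cap\{\mathrm{dist}(s,\mathcal S)\le10^{-4}\}$, the vector $\sigma$ belongs to a list $\mathcal L(U_0,|y|,\omega)$ of at most $e^{0.16d}$ sign vectors.

— *Step 3: comparing volumes*

Given $(U_0,\omega)$, the density of $y$ at a point where $\mathcal G$ holds is

$$\Big(\frac d{2\pi}\Big)^{d/2}\frac{e^{-d\|s\|^2/2}}{|\det U_0|}\le(2\pi)^{-d/2}e^{0.015d}.$$

On $\mathcal G$, the vector $|y|$ lies in the positive orthant of the ball of radius $\sqrt{1.01d}$. This set has volume at most $2^{-d}(2\pi e\cdot1.01)^{d/2}$. Integrating over $|y|$ and summing over the list gives

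$$\Pr(\mathcal G,\ \sigma\in\mathcal L)\le\exp\big(d\,(0.16+0.015+0.505-\log2)\big)\le e^{-0.01d}.\qquad∎$$

### 4.2 From LWE to Reconstruction

Let $Q$ be the $d\times d$ matrix with columns $u_i/|y_i|$, for $i\le d$. It depends only on $(U_0,|y|)$, and

$$(Qh)\cdot s=h\cdot\sigma\qquad\text{for all }h\in\mathbb R^d.\tag{5}$$

In particular, every candidate for $s$ takes integer values on the lattice $Q\mathbb Z^d$.

We write the last $k$ directions in this basis and replace their low-order digits by LWE samples. The directions still look Gaussian. However, each block of $\log_2q$ bits of a measurement now carries only $O(\log d)$ bits of information about $\sigma$. Reconstruction then becomes impossible, so an algorithm that reconstructs can detect the substitution.

**Theorem 4.2.1 — Reduction from LWE**

There is a universal $c_2>0$ such that the following holds for $d$ large. Let $k,B,n\ge1$, $L\ge2$ and $0<\varepsilon\le1$. Let $q\ge2$ be a power of two, and set $T=\lceil B/\log_2q\rceil$. Assume that

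$$(n+kT)\log(dL/\varepsilon)\le c_2\,d.\tag{6}$$

If an algorithm of running time $t$ locates a point in Gaussian instances with probability at least $\varepsilon$, then $\mathrm{LWE}(n,q)$ with $kT$ samples can be solved with advantage $\varepsilon/(2dL)$ in time $t+\mathrm{poly}(d,L,B,\log q)$.

Set $\varepsilon'=\varepsilon/L$ and $\mu=\varepsilon'^2/d^5$. The reduction uses the following test.

**Algorithm 2: Testing a matrix of digits**

**Data:** A matrix $D\in\{0,\dots,q-1\}^{kT\times d}$, with rows $D_{j,r}$ for $j\le k$ and $r\le T$.
**Result:** Accept or reject.

1. Draw $z_1,\dots,z_L$ and $u_1,\dots,u_d$ as in a Gaussian instance, and form $Q$.
2. **For** $j=1,\dots,k$: draw $g_j\sim\mathcal N(0,I)$ and $\xi_j$ uniform on $[0,1)^d$, and set
$$a_j=\lfloor Q^{-1}g_j/\mu\rfloor,\qquad f_j=\sum_{r=1}^Tq^{-r}D_{j,r}+q^{-T}\xi_j,\qquad u_{d+j}=\mu\,Q(a_j+f_j).$$
3. Round and sort the data as in Problem 2.2.2. Run the algorithm for at most $t$ steps, and let $\hat z$ be its output.
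4. **Accept** if $\|\hat z-z_1\|\le2c_0$.

**Proof**

By (6), we have $n,kT\le d$ and $\varepsilon'\ge e^{-c_2d}$. We take $c_2$ small enough that all the terms $e^{-cd}$ below are negligible compared with $\varepsilon'$.

— *Step 1: a uniform matrix is accepted with probability at least $4\varepsilon'/5$*

If $D$ is uniform, the $f_j$ are independent and uniform on $[0,1)^d$. Thus $u_{d+j}$ is a uniform point in the cell of the lattice $\mu Q\mathbb Z^d$ that contains $g_j$.

Except with probability $\varepsilon'/10+e^{-cd}$, we have $|y_i|\ge\varepsilon'/(10d)$ and $\|u_i\|\le3\sqrt d$ for all $i\le d$. The cells then have diameter

$$\Delta\le\mu\sum_{i\le d}\frac{\|u_i\|}{|y_i|}\le30\,\varepsilon'd^{-5/2}.$$

Let $\varphi$ be the standard Gaussian density. If $x$ and $x'$ lie in the same cell, then

$$\varphi(x')\ge\varphi(x)\big(1-\Delta\|x\|-\Delta^2/2\big).$$

Given the cloud and $U_0$, the density of $u_{d+j}$ is the average of $\varphi$ over each cell, so it satisfies the same lower bound. Its total variation distance to $\varphi$ is therefore at most $\Delta\sqrt d+\Delta^2/2$.

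The last $k$ directions are conditionally independent. Together they are within $60\varepsilon'/d$, in total variation, of independent Gaussian vectors. On a true Gaussian instance, $\|\hat z-z_1\|\le c_0$ has probability at least $\varepsilon'$. In Algorithm 2, this event thus has probability at least $4\varepsilon'/5$.

— *Step 2: an LWE matrix is accepted with probability at most $\varepsilon'/5$*

Suppose now that $D=GS+E\bmod q$. Here $G\in\mathbb Z_q^{kT\times n}$ is uniform, and $S\in\mathbb Z^{n\times d}$ and $E\in\mathbb Z^{kT\times d}$ have independent entries of law $\chi$.

Let $\omega$ collect $m$, $z_3,\dots,z_L$, the matrices $G,S,E$, the vectors $g_j,\xi_j$, and the random bits of the algorithm. It is independent of $(U_0,s)$.

All $p$ directions are functions of $(U_0,|y|,\omega)$. So are the first $d$ lists and all projections of $z_3,\dots,z_L$. The only other data are the rounded values of

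$$u_{d+j}\cdot m\pm\frac{u_{d+j}\cdot s}{\sqrt2},\qquad j\le k.$$

We count their possible values. By (5),

$$u_{d+j}\cdot s=\mu\,a_j\cdot\sigma+\mu\sum_{r=1}^Tq^{-r}D_{j,r}\cdot\sigma+\mu q^{-T}\xi_j\cdot\sigma.\tag{7}$$

Except with probability $e^{-cd}$, all entries of $S$ and $E$ are at most $d^2$ in absolute value, and $|g_j\cdot s|\le d$ for every $j$. On this event, we treat the three terms of (7) in turn.

- *First term.* By (5), $|g_j\cdot s-\mu\,a_j\cdot\sigma|\le\mu d$. The integer $a_j\cdot\sigma$ therefore has at most $5d/\mu$ possible values.
- *Second term.* The entries of $S\sigma$ and $E\sigma$ are integers in $[-d^3,d^3]$. Together with $G$, they determine $D\sigma$ modulo $q$. Each entry of $D\sigma$ lies in $(-dq,dq)$, which leaves at most $2d$ choices for it. So $D\sigma$ has at most $(3d^3)^{n+kT}(2d)^{kT}$ possible values. This bound does not depend on $q$.
- *Third term.* Its absolute value is at most $\mu dq^{-T}\le2^{-B}$. Once the first two terms are fixed, each of the two rounded locations has at most three possible values.

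On this event, the input of the algorithm therefore belongs to a family determined by $(U_0,|y|,\omega)$, of size at most

$$(45d/\mu)^k(3d^3)^{n+kT}(2d)^{kT}\le(d/\varepsilon')^{12(n+kT)}\le e^{d/10}.$$

The last inequality is (6), with $c_2\le1/120$.

Run the algorithm on every input of this family, and let $\mathcal S$ be the set of resulting vectors $\sqrt2(\hat z-m)$. If the actual output satisfies $\|\hat z-z_1\|\le7c_0$, then $\mathrm{dist}(s,\mathcal S)\le10^{-4}$. By Lemma 4.1.1, the probability that $\|\hat z-z_1\|\le7c_0$ is at most $e^{-c_1d}+e^{-cd}\le\varepsilon'/5$.

— *Step 3: finite precision*

The outcome of Algorithm 2 depends on real numbers only through floors and the final comparison. Except with probability $e^{-cd}$, both $\|Q\|$ and $\|Q^{-1}\|$ are at most $e^{Cd}$, and each number that is floored has a conditional density at most $2^{\mathrm{poly}(d,B,\log q)}$. This density comes from $g_j$ for $a_j$, from $\xi_j$ for the last directions, and from $m,z_3,\dots,z_L$ for the locations. The first directions are Gaussian themselves.

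Sampling and computing with polynomially many bits therefore changes no floor, except with probability $e^{-cd}$. The final comparison has slack, since Step 1 uses the radius $c_0$ and Step 2 uses $7c_0$. The finite-precision test still separates the two laws of $D$, with advantage at least $\varepsilon'/2$.

— *Step 4: from a matrix to one LWE instance*

Given an LWE challenge $(G,b)$, choose $i\in\{1,\dots,d\}$ uniformly. Fill the columns of $D$ before the $i$-th with fresh LWE vectors for $G$. Put $b$ in column $i$, and fill the later columns uniformly. Run Algorithm 2 on $D$.

The differences of acceptance probabilities telescope over $i$. The resulting advantage is at least $\varepsilon'/(2d)$. ∎

### 4.3 Proof of the Thresholds

**Proof of Theorem 2.4.1**

— *Point 1*

Let $\omega$ collect $m,z_3,\dots,z_L$, the last $k$ directions and the randomness of the estimator. Except with probability $e^{-cd}$, we have $|u_{d+j}\cdot s|\le d$ for all $j$. Given $(U_0,|y|,\omega)$, the input then has at most $(2^{B+2}d)^{2k}$ possible values. This is at most $e^{d/10}$ when $kB$ and $k\log d$ are at most $cd$, for $c$ small.

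We apply Lemma 4.1.1 as in Step 2 above. Summing over the $L\le d$ points proves the claim.

— *Point 2*

Except with probability $Le^{-cd}$, the cloud lies in the ball of radius $2$. We apply Theorem 3.2.1 with $A=3$ and $\beta=1/d$. Note that $p\le2d$, $\log d\le d/k$ and $\log N\le3\log d$.

By (2), the exhaustive search has error at most $2^{-B/2}$ once $kB\ge Cd\log L$.

By (3) and Theorem 2.3.1, Algorithm 1 with parameter $h$ loses at most

$$C\Big(\frac{N^2\log h}{kh}+\frac{N\log N}k\Big)$$

bits. If $kB\ge C_3dL\log d$ for a large constant $C_3$, this loss is at most $B/2$ for

$$h=\min\Big(N,\ 2+\Big\lceil\frac{CN^2\log N}{kB}\Big\rceil\Big).$$

This gives the stated running time. If $kB<C_3dL\log d$, we use the exhaustive search, whose cost $L^p\le e^{2dL}$ satisfies the same bound. If $kB\ge Cd^2L^2$, the choice $h=2$ suffices.

— *Point 3*

We take $\varepsilon=1/d$ in Theorem 4.2.1, so that $\log(dL/\varepsilon)\le3\log d$. We have

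$$n+kT\le n+k+\frac{kB}{\log_2q}\le\Big(2c+\frac1C\Big)\frac d{\log d}.$$

Hence (6) holds for $c$ small and $C$ large. The advantage is at least $1/(2d^3)\ge n^{-4}$. ∎

**Proof of Corollary 2.4.2**

We apply Point 3. In case (a), $\log_2q\le n^{1-\varepsilon/2}$ for $d$ large, where we may assume $\varepsilon<1$. In case (b), $q$ is polynomial in $n$. In case (c), $q\ge n$ and $n/\log q\ge cd^2/(kB\log^2d)$. ∎

### 4.4 Consequences on Sliced Wasserstein Methods and Phase Retrieval

The solvers of [21] aim for a low energy and not directly for a point of the cloud. Near the threshold, this is no easier.

**Property 4.4.1 — Hardness of minimising the sliced energy**

In the setting of Theorem 2.4.1, suppose that an algorithm outputs a finitely supported probability measure $\hat\gamma$ such that $\mathcal E(\hat\gamma)\le L^{-Cd/k}$ with probability at least $1/2$, where $C$ is a large enough universal constant. Then the lower bounds of Corollary 2.4.2 apply to it.

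**Proof**

We have

$$\int\frac1p\sum_{i=1}^p\min_{z\in Z}\big(u_i\cdot(x-z)\big)^2\,\mathrm d\hat\gamma(x)\le\mathcal E(\hat\gamma).$$

When the energy bound holds, a draw $x\sim\hat\gamma$ satisfies the hypothesis of (1) with probability at least $1/2$, for $\mathcal V=Z$ and $\eta^2=2L^{-Cd/k}$. With $\beta=1/d$, Lemma 3.1.1 gives $\log\Lambda=O(\frac dk\log L)$. Thus $\Lambda\eta\le c_0$ if $C$ is large. The draw locates a point with probability at least $\frac12(\frac12-\frac2d)\ge1/d$. ∎

This covers gradient descent, stochastic gradient descent and block coordinate descent run on the $B$-bit data. It allows any polynomial number of atoms, iterations and restarts, and any polynomial-time initialisation.

**Property 4.4.2 — Real Gaussian phase retrieval**

Let $s\sim\mathcal N(0,I/d)$. Consider the problem of finding $\hat s$ within $c_0$ of $\pm s$ from $d+k$ Gaussian measurements $|u_i\cdot s|$, rounded down to $B$ bits. Theorem 4.2.1 and Corollary 2.4.2 hold for this problem, with $L=2$.

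**Proof**

We run Algorithm 2 with these measurements as data, and accept if $\|\hat s-s\|\le2c_0$. By symmetry, an algorithm with success probability $\varepsilon$ is close to $s$ itself with probability at least $\varepsilon/2$. Step 1 is unchanged.

In Step 2, the first $d$ measurements are functions of $|y|$. Each other measurement has at most three possible values once the first two terms of (7) are fixed. We take for $\mathcal S$ the set of outputs $\hat s$. In Step 3, the first $d$ measurements have a bounded density given $s$, and $\xi_j$ provides the density of the others. Step 4 is unchanged. ∎

For instance, take $k=\lfloor cd/\log d\rfloor$ and rounding errors of size $d^{-K}$, for a large constant $K$. Applying (2) to $\frac12(\delta_s+\delta_{-s})$ shows that the data determine $\pm s$ up to $o(1)$, with high probability. Yet no polynomial-time algorithm reaches accuracy $c_0$ if LWE is hard for polynomial moduli.

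The obstruction concerns a small constant error. A mere positive correlation with $s$ can be obtained efficiently from fewer than $d$ measurements [16].

## 5 Perspectives and Conclusion

### 5.1 Perspectives

Three questions remain open.

- **A linear excess of projections.** In the reduction, each excess projection reveals $O(\log d)$ bits, which limits us to $k\le cd/\log d$. The same loss appears for LWE with binary errors [14]. We prove no lower bound for $p\ge(1+c)d$, and none in fixed dimension.
- **The dependence on $L$.** The polynomial-time algorithm needs $kB\ge Cd^2L^2$, while the lower bound reaches $kB=d^{2-\varepsilon}$. The exponents match only for $L=d^{o(1)}$.
- **Projections of higher rank.** Section 3 covers them, but Lemma 4.1.1 needs one unknown sign per row. The experiments of [21] suggest that planes are much easier than lines.

### 5.2 Conclusion

Near the uniqueness threshold, the difficulty of reconstructing a Gaussian cloud of bounded size from Gaussian projections is governed by the single quantity $kB$. An oracle for short lattice vectors solves the problem, and any solver yields a test for LWE with comparable parameters. Under assumption (a) of Corollary 2.4.2, efficient reconstruction needs $d^{1-o(1)}$ times more bits than identification. The exponentially accurate data that lattice methods require are then necessary for every polynomial-time method.
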